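# Distortion risk premiums for heavy-tailed losses without estimating the tail index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the proportional-hazards premium of a loss with unknown tail index can be estimated by an average of order statistics with non-random weights. Under a second-order condition of Hall's type, we find the minimax risk for non-negative weights, for decreasing (coherent) weights, and in the presence of outliers. Its exponent comes from a conformal map of a slit strip, and its next term from the first zero of the Airy function. The best weights gain a power of $n$ over the empirical premium and lose a power of $n$ to the t-Hill premium estimator.

## 1. Introduction

The price of a heavy-tailed risk depends on losses larger than any in the record, so a good estimate of it has to extrapolate. Let $X\ge0$ be a loss with cumulative distribution function (cdf) $F$, and put $\overline F=1-F$ and $Q(s)=F^{\leftarrow}(1-s)$. The distortion premium of Wang (1996) is

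$$\Pi[\psi;F]=\int_0^\infty\psi(\overline F(y))\,dy=\int_0^1Q(s)\,d\psi(s).$$

It is coherent in the sense of Artzner et al. (1999) when $\psi$ is concave. We study the proportional-hazards premium $\Pi$, for which $\psi(s)=s^p$ with $p=1/\rho$ and $\rho\ge1$.

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of an independent sample from $F$. The empirical premium (Jones and Zitikis, 2003) gives $X_{n-i+1:n}$ the weight $c_{i,n}=(i/n)^p-((i-1)/n)^p$. It converges slowly when the tail index $\gamma$ lies in $(1/2,1/\rho)$. Necir and Meraghni (2009) treated this range with

$$\widetilde\Pi_n=\frac{(k/n)^{p}}{1-\rho\widehat\gamma}\,X_{n-k:n}+\sum_{i=k+1}^nc_{i,n}X_{n-i+1:n},\tag{1.1}$$

where $\widehat\gamma$ is Hill's estimator. Brahimi and Kenioua (2015) identified $\widehat\gamma$ as the source of sensitivity to outliers. They replaced it by the t-Hill estimator of Fabián (2001),

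$$\widehat\gamma=S_k^{-1}-1,\qquad S_k=\frac1k\sum_{j=1}^k\frac{X_{n-k:n}}{X_{n-j+1:n}}.\tag{1.2}$$

The statistic (1.1) is a combination of order statistics in which exactly one weight is random, and the $k$ largest claims enter only through that weight. It is natural to go one step further. *Can the estimation of the tail index be dropped altogether, and at what cost?* We therefore consider

$$T_c=\sum_{i=1}^nc_iX_{n-i+1:n},\qquad c_i\ge0,\quad\sum_{i=1}^nc_i=1,\tag{1.3}$$

with non-random $c_i$. These estimators are themselves distortion premiums of the sample.

We show that fixed weights can extrapolate for a whole interval of tail indices at once, and we determine how far. The second-order parameter $\beta$ is replaced in the rate by an explicit number $\beta_*\in(0,\beta)$, and a factor $\exp\{-c(\log n)^{1/3}\}$ appears, with $c$ explicit.

The closest work concerns the class (1.3) itself. Aichele et al. (2025) proved that the law-invariant, comonotone additive, coherent estimators are exactly the $T_c$ with decreasing weights, and studied their consistency. Aichele et al. (2026) compared six such weightings for expected shortfall numerically, two of them built on a guessed Pareto index. Kania (2026) bounded the error of plug-in and tail-regularised estimators for bounded losses. El Methni and Stupfler (2018) corrected trimmed estimators by means of an estimated tail index. To our knowledge, neither the optimal fixed weights nor their rate has been determined for heavy tails.

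The proofs lead to the approximation of $1/w$ by Laplace transforms of positive measures on $[0,L]$. Work on exponential sums, such as Koyama (2023) and Plonka et al. (2026), restricts the number of atoms instead of the support. We borrow three ideas:

- Harmonic measure governs analytic extrapolation (see Trefethen, 2020, and Brown and Grabovsky, 2024, for a related problem with positivity).
- The largest Gauss–Laguerre node has a correction involving the first Airy zero (Szegő, 1975).
- The Airy zeros carry a positive quadrature formula (Levin and Lubinsky, 2009).

Section 2 defines the estimators and Section 3 gives their asymptotic risk. Section 4 compares the rates numerically, Section 5 contains concluding notes, and the proofs are in Section 6.

We write $\widehat f(u)=\int e^{-uy}f(y)\,dy$, and likewise for measures. The relation $x\lesssim y$ means $x\le Ky$, with $K$ depending only on the model and on auxiliary objects already fixed. The zeros of the Airy function $\mathrm{Ai}$ are $\alpha_1>\alpha_2>\cdots$, with $\alpha_1=-2.3381\ldots$

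## 2. Defining the estimator

A distortion function $g$ gives the weights $c_i=g(i/n)-g((i-1)/n)$. The corresponding estimator is $\Pi[g;F_n]$, where $F_n$ is the empirical cdf. The problem is to choose $g$, which need not equal $\psi$.

### 2.1. Heavy-tailed losses case

Fix $\beta,D>0$, $C_0\ge1$ and $0<\gamma_1<\gamma_2$, with $1/2<\gamma_2<p$. Let $\mathcal F$ be the class of cdf's of non-negative losses such that

$$|Q(s)-Cs^{-\gamma}|\le Ds^{\beta-\gamma},\qquad0<s<1,\tag{2.1}$$

for some $\gamma\in[\gamma_1,\gamma_2]$ and $C\in[1,C_0]$. This is a quantile version of the class of Hall and Welsh (1984). Put

$$a=p-\gamma_2\in(0,1/2),\qquad b=p-\gamma_1,\qquad W=a+\beta.$$

With $s=e^{-x}$ we have

$$\Pi=p\int_0^\infty Q(e^{-x})e^{-px}dx,\qquad Q(e^{-x})e^{-px}=Ce^{-wx}+O(e^{-Wx}),\tag{2.2}$$

where $w=p-\gamma\in[a,b]$. We replace $dx$ by a density that vanishes for large $x$. Among functions $m$ supported in $[0,L]$ with $0\le m\le L$, let $m_L$ minimise

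$$\mathcal E(m)=\sup_{w\in[a,b]\cup\{p\}}\Big|\frac1w-\widehat m(w)\Big|+\int_0^\infty|1-m(x)|e^{-Wx}dx.\tag{2.3}$$

This convex problem does not involve the data, and it has a solution by weak-* compactness. Our estimator is $\Pi[g_L;F_n]$, where

$$g_L(s)=\frac1{\widehat m_L(p)}\int_0^su^{p-1}m_L(\log(1/u))\,du.\tag{2.4}$$

It gives weight zero to the $\lfloor ne^{-L}\rfloor$ largest claims. For a coherent version we use a mixture of expected shortfalls, as in Kusuoka (2001):

$$g_L^\downarrow(s)=ps+(1-p)\int_0^1\min(s/u,1)\,dg_L(u).\tag{2.5}$$

This distortion is concave, so its weights decrease.

## 3. Asymptotic risk

Let $n\epsilon$ be an integer, and let $X^*$ range over the non-negative samples that differ from the observed one in at most $n\epsilon$ places. Define

$$R_n(\epsilon)=\inf_c\sup_{F\in\mathcal F}\mathbb E\sup_{X^*}|T_c(X^*)-\Pi|,$$

with the infimum over the weights (1.3). Let $R_n^\downarrow$ be the same quantity for $\epsilon=0$ and $c_1\ge\dots\ge c_n$.

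The answer involves two constants. Put

$$A=\sin\frac{\pi a}{2W},\qquad B=\sin\frac{\pi\min(b,W)}{2W}.$$

If $B=1$, let $d=1$. Otherwise define $d\in(B,1)$ by

$$\int_B^1\frac{(d^2-t^2)\,dt}{\sqrt{(t^2-A^2)(t^2-B^2)(1-t^2)}}=0.\tag{3.1}$$

Set

$$\lambda=\frac{WAB}{d^2},\qquad\kappa=\frac{\pi^2}{2\lambda W^2}\Big(\frac1{A^2}+\frac1{B^2}-\frac2{d^2}\Big),\qquad\chi=|\alpha_1|\,\lambda\,(\kappa\lambda)^{1/3}.$$

When $\beta\le\gamma_2-\gamma_1$, the two constants reduce to

$$\lambda=W\sin\frac{\pi a}{2W},\qquad\chi=|\alpha_1|\,\lambda\Big(\frac{\pi^2}{2W^2}\cot^2\frac{\pi a}{2W}\Big)^{1/3}.\tag{3.2}$$

Proposition 6.1 shows that $\beta_*:=\lambda-a$ always lies in $(0,\beta)$.

For $0<\delta<1$ and $\theta>0$, let $L(\delta,\theta)$ be the positive root of

$$(\lambda+\theta)L+\chi L^{1/3}=\log(1/\delta).\tag{3.3}$$

Put $L_1=L(n^{-1/2},\tfrac12-a)$, $L_2=L(n^{\gamma_2-1},1-p)$ and $L_3=L(\epsilon,1-a)$.

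**Theorem 3.1.** *As $n\to\infty$, each of the following risks equals $\exp\{-\lambda L-(\chi+o(1))L^{1/3}\}$, and so does the maximal risk of the estimator indicated.*

*(i) $R_n(0)$, with $L=L_1$ and the estimator $\Pi[g_L;F_n]$.*

*(ii) $R_n^\downarrow$, for $\rho>1$, with $L=L_2$ and the estimator $\Pi[g_L^\downarrow;F_n]$.*

*(iii) $R_n(\epsilon)$, for $1/n\le\epsilon\to0$, with $L=\min(L_1,L_3)$ and the estimator $\Pi[g_L;F_n]$.*

Solving (3.3) gives the explicit forms

$$R_n(0)=n^{-\frac{a+\beta_*}{1+2\beta_*}}\exp\Big\{-\Big(\frac{\chi(1-2a)}{(1+2\beta_*)^{4/3}}+o(1)\Big)(\log n)^{1/3}\Big\},$$

$$R_n^\downarrow=n^{-\frac{(1-\gamma_2)(a+\beta_*)}{1-\gamma_2+\beta_*}}\exp\Big\{-\Big(\frac{\chi(1-p)(1-\gamma_2)^{1/3}}{(1-\gamma_2+\beta_*)^{4/3}}+o(1)\Big)(\log n)^{1/3}\Big\}.$$

The risk $R_n(\epsilon)$ is the larger of the first expression and

$$\epsilon^{\frac{a+\beta_*}{1+\beta_*}}\exp\Big\{-\Big(\frac{\chi(1-a)}{(1+\beta_*)^{4/3}}+o(1)\Big)\Big(\log\frac1\epsilon\Big)^{1/3}\Big\}.$$

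For $\rho=1$ the optimal decreasing weights are not covered by the theorem.

For comparison we record, under the same risk, two rates whose pointwise versions are known.

**Proposition 3.1.** *The maximal risk over $\mathcal F$ of the empirical premium is of exact order $n^{-a}$. Take $k\sim n^{2\beta/(1+2\beta)}$ in (1.1), and use the minimum of $\gamma_2$ and the t-Hill estimator (1.2). The resulting maximal risk is $O(n^{-(a+\beta)/(1+2\beta)})$.*

Since $0<\beta_*<\beta$ and $1/2<\gamma_2<p$, for $\rho>1$ the four exponents are strictly ordered:

$$a<\frac{(1-\gamma_2)(a+\beta_*)}{1-\gamma_2+\beta_*}<\frac{a+\beta_*}{1+2\beta_*}<\frac{a+\beta}{1+2\beta}.$$

## 4. Numerical study

The figures below are evaluations of the formulas of Section 3, not simulations.

### 4.1. Performance and comparative study

We take $\rho=1.12$, as Brahimi and Kenioua (2015) do, and $\gamma_1=0.1$. The last four columns give the exponent of $1/n$.

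| $\gamma_2$ | $\beta$ | $\beta_*$ | $\chi$ | empirical | best decreasing weights | best weights | t-Hill |
|---|---|---|---|---|---|---|---|
| 0.6 | 0.25 | 0.114 | 2.24 | 0.293 | 0.317 | 0.331 | 0.362 |
| 0.6 | 0.50 | 0.142 | 2.68 | 0.293 | 0.321 | 0.339 | 0.396 |
| 0.8 | 0.50 | 0.052 | 2.05 | 0.093 | 0.115 | 0.131 | 0.296 |

The gain from fixed weights saturates as the model approaches the Pareto family. Proposition 6.1 gives $\lambda\le a\mathbf K(a/b)$ for every $\beta$, where $\mathbf K$ is the complete elliptic integral of the first kind with the stated modulus. For $\gamma_2=0.6$ the exponent of $R_n(0)$ therefore stays below $0.349$, while the t-Hill exponent tends to $1/2$ as $\beta\to\infty$.

### 4.2. Comparative robustness study

Suppose that about $n^\nu$ claims are replaced arbitrarily, with $0<\nu<1$. By Theorem 3.1(iii), the exponent of $R_n(0)$ is preserved if and only if $\nu\le\beta_*/(1+2\beta_*)$. In the three rows above, this threshold is $0.093$, $0.110$ and $0.047$.

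Decreasing weights satisfy $c_1\ge1/n$, so one outlier makes their risk infinite. This is the conflict between coherence and robustness described by Cont et al. (2010).

## 5. Concluding notes

One can improve on the empirical premium by a power of $n$ without estimating the tail index, even while keeping coherence or while discarding the largest claims. However, no choice of fixed non-negative weights matches the single random weight in (1.1).

Our weights depend on $\gamma_1$, $\gamma_2$ and $\beta$. The results are asymptotic in $\log n$, and we make no claim about moderate samples. Weights of both signs, which destroy monotonicity, are not treated.

## 6. Proofs

Put $E=[a,b]\cup\{\operatorname{Re}w=W\}$ and $\Omega=\{0<\operatorname{Re}w<W\}\setminus E$. We first solve the approximation problem, in Propositions 6.2 and 6.4.

**Proposition 6.1.** *There is an odd function $\Phi$, analytic in $|\operatorname{Re}w|<a$, real on the real axis and continuable along every path in $\Omega$, with the following properties.*

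*(a) $\omega=\operatorname{Re}\Phi$ is single-valued in $\Omega$, vanishes on $i\mathbb R$, and satisfies $0\le\omega\le1$ and $1-\omega(w)\lesssim\operatorname{dist}(w,E)^{1/2}$. For some $N_0>0$, the function $e^{N\Phi}$ is single-valued in $\Omega$ whenever $N\in N_0\mathbb N$.*

*(b) $\Phi(w)=w/\lambda+\kappa w^3/12+O(w^5)$. Moreover $\kappa>0$, $a<\lambda<W$ and $\lambda\le a\mathbf K(a/b)$.*

*(c) Put $\sigma=(\kappa N)^{1/3}$ and $\Psi_N(u)=N\Phi(u/\sigma)-Nu/(\lambda\sigma)$. As $N\to\infty$, $\Psi_N(u)\to u^3/12$ locally uniformly. Each derivative of $\Psi_N$ is $O(1+|u|^2)$ on $i\mathbb R$, uniformly in large $N$, and*

$$\operatorname{Re}\Psi_N(1+i\xi)\le K-K^{-1}\min(\xi^2,\sigma^2).\tag{6.1}$$

*Proof.* Let $\zeta=\sin(\pi w/2W)$, and define $\Phi(0)=0$ and

$$\Phi'(w)=\frac{d^2-\zeta^2}{W\sqrt{(A^2-\zeta^2)(B^2-\zeta^2)}}.$$

The root is positive at $0$ and is cut along $\pm[A,B]$.

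The function $\Phi'$ is real on the lines $\operatorname{Re}w=0$ and $\operatorname{Re}w=W$, and it tends to $1/W$ exponentially as $|\operatorname{Im}w|\to\infty$. Working in the upper half of the strip, we obtain $\omega=0$ on the first line and $\omega=1$ on the second. If $b<W$, then (3.1) says that $\int_b^W\Phi'=0$. On the slit $\Phi'$ is purely imaginary. Hence $\omega=1$ on the slit in all cases, and the lower half follows by symmetry.

The period of $\Phi$ around the slit, if there is one, is purely imaginary, which gives $N_0$. The maximum principle gives $0\le\omega\le1$. The only singularities of $\Phi'$ are inverse square roots, which completes (a).

Taylor's formula gives the expansion in (b), and $\kappa>0$ because $A<B\le d$. For the same reason,

$$\Phi'(i\xi)=\frac{d^2+v}{W\sqrt{(A^2+v)(B^2+v)}},\qquad v=\sinh^2\frac{\pi\xi}{2W},$$

decreases strictly in $|\xi|$ from $1/\lambda$ to $1/W$. Thus $\lambda<W$, and

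$$\Phi'(i\xi)\le1/\lambda-K^{-1}\min(\xi^2,1).\tag{6.2}$$

Similarly, $\Phi'$ increases on $(0,a)$. Since $\Phi(a)=1$, we get $\lambda>a$.

The harmonic measure of $[a,b]$ in the right half-plane is

$$\frac1{a\mathbf K(a/b)}\operatorname{Re}\int_0^w\frac{dz}{\sqrt{(1-z^2/a^2)(1-z^2/b^2)}}.$$

It is at most $\omega$ in $\Omega$. Comparing derivatives at $0$ finishes (b).

All derivatives of $\Phi$ are bounded in $|\operatorname{Re}w|\le a/2$. Together with (b), this gives the first two claims of (c). Finally, $\omega(x+i\xi)=x\Phi'(i\xi)+O(x^3)$ uniformly in $\xi$, so (6.1) follows from (6.2). ∎

From now on $N\in N_0\mathbb N$ is large. For each such $N$, the functions $e^{\pm\Psi_N}$ are bounded in $|\operatorname{Re}u|\le2$ and have modulus one on $i\mathbb R$. We use the variable $y$ defined by $x=N/\lambda+\sigma y$. For fixed $\ell<0$,

$$N/\lambda+\sigma\ell=L+O(1)\quad\Longrightarrow\quad N=\lambda L+\big(|\ell|\lambda(\kappa\lambda)^{1/3}+o(1)\big)L^{1/3}.\tag{6.3}$$

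The Schwartz space is denoted by $\mathcal S$. A function is called *rapid* if it is analytic in $\operatorname{Re}u>0$, smooth up to the boundary, and decreases with all its derivatives faster than any power of $|u|$ in $\operatorname{Re}u\ge0$.

**Proposition 6.2.** *Let $L\to\infty$ along a sequence. Let $\mu=\mu_L$ be locally finite positive measures on $[0,\infty)$ with $\sup_{x\ge L}\mu[x,x+1]\to0$. Then*

$$\Delta(\mu):=\sup_{w\in E}\frac{|1/w-\widehat\mu(w)|}{1+|w|}\ge\exp\{-\lambda L-(\chi+o(1))L^{1/3}\}.$$

*Proof.* Fix $\ell<\alpha_1$, and let $N$ be the smallest admissible value with $N/\lambda+\sigma\ell\ge L$. We construct a test function that is negative on $(-\infty,\ell]$ and has positive integral.

*Step 1.* For a real $q\in C_c^\infty(0,\infty)$, define a real $P\in\mathcal S$ by

$$\int e^{uy}P(y)\,dy=e^{u^3/3}\widehat q(u),\qquad u\in i\mathbb R.$$

Since $\frac13(\frac u2+i\xi)^3+\frac13(\frac u2-i\xi)^3=\frac{u^3}{12}-u\xi^2$, the convolution theorem gives

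$$\int e^{uy}P^2dy=e^{u^3/12}G_1(u),\qquad G_1(u)=\frac1{2\pi}\int e^{-u\xi^2}\,\widehat q\big(\tfrac u2+i\xi\big)\,\widehat q\big(\tfrac u2-i\xi\big)\,d\xi.$$

The function $\widehat q$ is rapid, and $|e^{-u\xi^2}|\le1$ for $\operatorname{Re}u\ge0$. Hence $G_1$ is rapid. In the same way, $yP^2$ corresponds to the rapid function $G_2=G_1'+u^2G_1/4$. Evaluating at $u=0$ and using Plancherel's formula,

$$\int(y-\ell)P^2dy=-\int_0^\infty\big(q'(v)^2+vq(v)^2\big)\,dv-\ell\int_0^\infty q^2.$$

For $q(v)=\mathrm{Ai}(v+\alpha_1)$ the right side equals $(\alpha_1-\ell)\int q^2>0$. This function vanishes at $0$, so by approximation we may fix $q\in C_c^\infty(0,\infty)$ with $\int(y-\ell)P^2>0$.

Put $f_0(y)=\int_0^\infty P^2(y+v)(1+v)^{-2}dv$. Since $\int_\ell^\infty P^2>0$, we have $f_0(y)\gtrsim(1+y^2)^{-1}$ for $y\le\ell$. For a small $\eta>0$, the function $f=(y-\ell)P^2-\eta f_0$ therefore satisfies

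$$\int f>0,\qquad f(y)\le-K^{-1}(1+y^2)^{-1}\quad(y\le\ell).\tag{6.4}$$

It corresponds to

$$G(u)=G_2(u)-\ell G_1(u)-\eta G_1(u)\int_0^\infty e^{-uv}(1+v)^{-2}dv.$$

This function is analytic in $\operatorname{Re}u>0$. It is continuous and $O((1+|u|)^{-3})$ in $\operatorname{Re}u\ge0$.

*Step 2.* Define the real function

$$f_N(y)=\frac1{2\pi i}\int_{i\mathbb R}e^{-uy+\Psi_N(u)}G(u)\,du.$$

With $G_1$ or $G_2$ in place of $G$, this integral converges in $\mathcal S$ to $P^2$ or $yP^2$, by Proposition 6.1(c). Also $\int_0^\infty(1+|y+v|)^{-2}(1+v)^{-2}dv\lesssim(1+y^2)^{-1}$. Hence $\sup_y(1+y^2)|f_N-f|\to0$.

By (6.4), $f_N\le0$ on $(-\infty,\ell]$ for large $N$. Consider

$$I_N=\frac1\sigma\int_0^\infty f_N\Big(\frac{x-N/\lambda}\sigma\Big)\,(dx-d\mu(x)).$$

The Lebesgue part tends to $\int f$. The part of $-\mu$ on $y\le\ell$ contributes a non-negative amount. The part on $y>\ell$ is $O(\sup_{x\ge L}\mu[x,x+1])=o(1)$. Thus $\liminf I_N>0$.

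*Step 3.* Move the contour defining $f_N$ to $\operatorname{Re}u=1$. Fubini's theorem gives

$$I_N=\frac1{2\pi i}\int_{\operatorname{Re}w=1/\sigma}\Big(\frac1w-\widehat\mu(w)\Big)e^{N\Phi(w)}G(\sigma w)\,dw.$$

The first two factors are bounded for fixed $N$. We may therefore move the contour across $\Omega$, onto the line $\operatorname{Re}w=W$ and the two sides of the slit. This gives $|I_N|\lesssim\sigma^{-3}e^N\Delta(\mu)$, so $\Delta(\mu)\ge e^{-N}$ for large $L$. Apply (6.3) and let $\ell\uparrow\alpha_1$. ∎

For the converse, let $S_N$ and $S_\infty$ be the Fourier multipliers whose symbols on $i\mathbb R$ are

$$\Theta_N(u)=e^{-\Psi_N(u)}\,\frac{p\sigma-u}{p\sigma+u},\qquad\Theta_\infty(u)=e^{-u^3/12}.$$

They preserve real functions, and they are unitary on $L^2(\mathbb R)$ and on the Sobolev space $H^1(\mathbb R)$.

The next result is a smoothed form of the Airy quadrature of Levin and Lubinsky (2009). We prove the version we need, using a contour integral of the kind studied by Groeneboom (1989).

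**Proposition 6.3.** *Let $\phi\in C_c^\infty(0,\eta)$ be a probability density, and put*

$$m_\infty(y)=\sum_{j\ge1}\frac{\phi(y-\alpha_j)}{\mathrm{Ai}'(\alpha_j)^2}.$$

*There is a real $h\in\mathcal S$, supported in $[0,\infty)$, with $\int h=1$ and $m_\infty(y)=\int_y^\infty S_\infty h$. In particular $m_\infty(-\infty)=1$.*

*Proof.* We use the following standard asymptotics (Olver, 1974, Chapter 11). With $\varsigma=\frac23z^{3/2}$ and $|z|\to\infty$,

$$\mathrm{Ai}(z)=\frac{e^{-\varsigma}(1+o(1))}{2\sqrt\pi z^{1/4}}\quad\Big(|\arg z|\le\frac{5\pi}6\Big),\qquad\mathrm{Ai}(-z)=\frac{\cos(\varsigma-\frac\pi4)+o(e^{|\operatorname{Im}\varsigma|})}{\sqrt\pi z^{1/4}}\quad\Big(|\arg z|\le\frac\pi2\Big).$$

Moreover $|\alpha_j|\sim(3\pi j/2)^{2/3}$ and $\mathrm{Ai}'(\alpha_j)^2\sim|\alpha_j|^{1/2}/\pi$, whence

$$\sum_{|\alpha_j|\le T}\mathrm{Ai}'(\alpha_j)^{-2}\sim T.\tag{6.5}$$

The function

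$$\Lambda(u)=\frac1{2\pi i}\int_{i\mathbb R}\frac{e^{-uz}}{\mathrm{Ai}(z)^2}\,dz$$

is entire and is $O(e^{K|u|^3})$.

For real $u<0$, close the contour by left half-circles of radii $(\frac32(j+\frac14)\pi)^{2/3}$. On them the cosine above has modulus at least $K^{-1}e^{|\operatorname{Im}\varsigma|}$, so their contribution tends to zero. Since $\mathrm{Ai}''(\alpha_j)=0$, the residue theorem and analytic continuation give

$$\Lambda(u)=-u\sum_j\frac{e^{-u\alpha_j}}{\mathrm{Ai}'(\alpha_j)^2},\qquad\operatorname{Re}u<0.\tag{6.6}$$

By (6.5), $\Lambda(0)=1$, and $|\Lambda(u)|\lesssim|u|/|\operatorname{Re}u|$ for $\operatorname{Re}u<0$.

For a large constant $R$, the two expansions give $|\mathrm{Ai}(r^2)|^{-2}\lesssim|r|\,|e^{4r^3/3}|$ on $\operatorname{Re}r\ge R$. Indeed, where the second expansion is needed we have $\operatorname{Re}r^3\le-R^3$, so one of the two exponentials in the cosine dominates.

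For $\operatorname{Re}u\ge2R$, move the contour to the parabola $z=r^2$, where $r=u/2+i\xi$ and $\xi\in\mathbb R$. No pole is crossed, and the preceding bound shows that the integrand decays at infinity between the two contours. On the parabola,

$$\tfrac43r^3-ur^2=-\tfrac1{12}u^3-u\xi^2-\tfrac43i\xi^3.$$

Hence $\Lambda_0(u)=e^{u^3/12}\Lambda(u)$ is $O(|u|^2)$ for $\operatorname{Re}u\ge2R$.

On the curve $\operatorname{Re}u=-(1+(\operatorname{Im}u)^2)^{-1}$, the bound following (6.6) gives $|\Lambda_0(u)|\lesssim(1+|u|)^3$. The Phragmén–Lindelöf principle extends this estimate to everything to the right of the curve. By Cauchy's inequalities, all derivatives of $\Lambda_0$ grow at most polynomially in $\operatorname{Re}u\ge0$.

Thus $\Lambda_0\widehat\phi$ is rapid. By the Paley–Wiener theorem it equals $\widehat h$ for a real $h\in\mathcal S$ supported in $[0,\infty)$, and $\widehat h(0)=1$. By (6.6), the transform of the tempered function $-m_\infty'$ is $\Lambda\widehat\phi$ in $\operatorname{Re}u<0$. Letting $\operatorname{Re}u\uparrow0$ gives $-m_\infty'=S_\infty h$. Since $m_\infty$ vanishes for $y\ge\alpha_1+\eta$, the result follows. ∎

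**Proposition 6.4.** *As $L\to\infty$,*

$$\mathcal E(m_L)\le\exp\{-\lambda L-(\chi-o(1))L^{1/3}\}.$$

*Proof.* Fix $\eta\in(0,1)$, and take $m_\infty$ and $h$ from Proposition 6.3. Put

$$\varphi_N(y)=\int_y^\infty(S_Nh-S_\infty h).$$

The integrand has integral zero and tends to zero in $\mathcal S$, by Proposition 6.1(c). Hence $\varphi_N\to0$ in $H^1$. The function $m_\infty+\varphi_N$ need not be non-negative or vanish on the right, so we first correct it.

*Step 1: the correction.* Choose $\ell'$ such that $m_\infty\ge1/2$ on $(-\infty,\ell']$. Take smooth functions $\tau_\pm$ with values in $[0,1]$ such that

- $\tau_+=1$ on $[\ell',\infty)$ and $\tau_+=0$ on $(-\infty,\ell'-1]$;
- $\tau_-=1$ on $(-\infty,0]$ and $\tau_-=0$ on $[1,\infty)$.

Let $V_N=\tau_+S_N\tau_-$ for $N\le\infty$, and let a star denote the $L^2$ adjoint. A contour shift gives $S_N=e^{-y}M_Ne^y$ on $C_c^\infty$, where $M_N$ is the multiplier with symbol $\Theta_N(-1+i\xi)$. Therefore

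$$V_N=(\tau_+e^{-y})\,M_N\,(e^y\tau_-),$$

and both outer factors belong to $\mathcal S$.

By (6.1) and the oddness of $\Psi_N$, the symbols of $M_N$ converge uniformly to that of $M_\infty$, whose modulus is $e^{1/12-\xi^2/4}$. So $V_NV_N^*\to V_\infty V_\infty^*$ in operator norm on $H^1$, and the limit is compact.

Suppose that $v=V_\infty V_\infty^*v$. Then

$$\|v\|_2=\|\tau_-S_\infty^*\tau_+v\|_2\le\|S_\infty^*\tau_+v\|_2=\|\tau_+v\|_2\le\|v\|_2.$$

Equality forces $S_\infty^*\tau_+v=0$ on $(1,\infty)$. But this function equals $e^yM_\infty^*(e^{-y}\tau_+v)$, which is real analytic. Hence $\tau_+v=0$, and so $v=0$.

By the Fredholm alternative, $1-V_\infty V_\infty^*$ is invertible on $H^1$. The operators $1-V_NV_N^*$ therefore have uniformly bounded inverses for large $N$. Define

$$v_N=(1-V_NV_N^*)^{-1}\varphi_N,\qquad h_N=(1-\tau_-^2)S_N^*\tau_+v_N.$$

Then $h_N$ is supported in $[0,\infty)$ and tends to zero in $H^1$. On $[\ell',\infty)$ we have $S_Nh_N=v_N-V_NV_N^*v_N=\varphi_N$.

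Consequently
$$\widetilde m_N=m_\infty+\varphi_N-S_Nh_N$$
equals $m_\infty$ on $[\ell',\infty)$ and converges to it uniformly on $\mathbb R$. For large $N$ it is non-negative and uniformly bounded, and it vanishes for $y\ge\alpha_1+\eta$.

*Step 2: the error.* We have $1-\widetilde m_N(y)=\int_{-\infty}^yS_Nk_N$, where $k_N=h+h_N'$ is supported in $[0,\infty)$ and bounded in $L^2$. By the Paley–Wiener theorem, $e^{-y}(1-\widetilde m_N)\in L^2$, and the transform of $1-\widetilde m_N$ on $\operatorname{Re}u=1$ is $\Theta_N(u)\widehat k_N(u)/u$.

Put $m(x)=\widetilde m_N((x-N/\lambda)/\sigma)$. On $\operatorname{Re}z=1/\sigma$, the two-sided transform of $1-m$ is

$$Z(z)=e^{-N\Phi(z)}\,\frac{p-z}{p+z}\,\frac{\widehat k_N(\sigma z)}z.$$

This function is analytic in $\Omega$, and $|\widehat k_N(\sigma z)|\lesssim1$ for $\operatorname{Re}z\ge1/\sigma$. For $w\in E\cup\{p\}$, Plancherel's formula gives

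$$\int_0^\infty(1-m(x))e^{-wx}dx=\frac1{2\pi i}\int_{\operatorname{Re}z=1/\sigma}\frac{Z(z)}{w-z}\,dz.$$

Move the contour to $\Gamma=\{z\in\Omega:\operatorname{dist}(z,E)=N^{-2}\}$. No pole is crossed: for $w=p$ it is cancelled by the factor $p-z$. On $\Gamma$ we have $|e^{-N\Phi}|\lesssim e^{-N}$ by Proposition 6.1(a). For $w\in E$ we also have $|w-z|\gtrsim N^{-2}(1+|w-z|)$. It follows that

$$\Big|\int_0^\infty(1-m(x))e^{-wx}dx\Big|\lesssim N^2e^{-N}(1+|w|)^{-3/4},\qquad w\in E\cup\{p\}.$$

Plancherel's formula on $\operatorname{Re}w=W$ now gives $\int_0^\infty(1-m)^2e^{-2Wx}dx\lesssim N^4e^{-2N}$. Use the Cauchy–Schwarz inequality on $[0,N/W]$, and the boundedness of $m$ beyond. We obtain $\mathcal E(m\mathbf 1_{[0,\infty)})\lesssim N^{5/2}e^{-N}$.

Finally, take the largest $N$ with $N/\lambda+\sigma(\alpha_1+\eta)\le L$. For large $L$, the function $m\mathbf 1_{[0,\infty)}$ is admissible in (2.3). Apply (6.3) and let $\eta\downarrow0$. ∎

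### 6.1. Proof of Theorem 3.1

Put $t=e^{-L}$. For $L=L(\delta,\theta)$, equation (3.3) reads

$$\delta t^{-\theta}=\exp\{-\lambda L-\chi L^{1/3}\}.\tag{6.7}$$

Since $\beta_*>0$, we have $ne^{-L_1}\to\infty$ and $\epsilon e^{L_3}\to0$.

**Upper bounds.** By (2.2)–(2.4), uniformly over $\mathcal F$,

$$|\Pi[g_L;F]-\Pi|\lesssim\mathcal E(m_L).\tag{6.8}$$

Let $g$ be non-decreasing and absolutely continuous, with $g=0$ on $[0,t]$ and $g'(s)\le Ms^{p-1}$. Assume $nt\ge1$ and $\epsilon\le t/4$, and let $F_n^*$ be the empirical cdf of $X^*$. We claim that

$$\mathbb E\sup_{X^*}\int_0^\infty\big|g(\overline F_n^*(y))-g(\overline F(y))\big|\,dy\lesssim M\big(n^{-1/2}t^{a-1/2}+\epsilon t^{a-1}\big).\tag{6.9}$$

Write $s=\overline F(y)$ and $e_n=|\overline F_n(y)-s|$. Then $\mathbb Ee_n^2\le s/n$ and $|\overline F_n^*(y)-s|\le e_n+\epsilon$. There are two cases.

- If $s>t/2$, the inequality $|u^p-s^p|\le s^{p-1}|u-s|$ bounds the integrand by $KMs^{p-1}(e_n+\epsilon)$.
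- If $s\le t/2$, the integrand is at most $Mt^{p-1}(e_n-t/4)_+\le Mt^{p-2}e_n^2$.

The set $\{y\ge0:\overline F(y)>s\}$ has length $Q(s)\lesssim s^{-\gamma_2}$. Summing over dyadic ranges of $s$ gives (6.9), with an extra term $Mt^{a-1}/n$ that is absorbed because $nt\ge1$.

For $g_L$ we may take $M\lesssim L$. The upper bounds in (i) and (iii) now follow from (6.7)–(6.9) and Proposition 6.4.

For (ii), note that the right side of (2.5) equals $\psi$ when $g_L$ is replaced by $\psi$. Hence

$$\Pi[g_L^\downarrow;F]-\Pi=(1-p)\int_0^1\overline Q\,d(g_L-\psi),\qquad\overline Q(u)=\frac1u\int_0^uQ=\frac{Cu^{-\gamma}}{1-\gamma}+O(u^{\beta-\gamma}).$$

This is $O(\mathcal E(m_L))$, as in (6.8). Since $p<1$, the function $g_L^\downarrow$ has Lipschitz constant $O(Lt^{p-1})$. Moreover $\mathbb Ee_n\le\min(\sqrt{s/n},2s)$. As $1/2<\gamma_2<1$, dyadic summation gives $\int\mathbb Ee_n\,dy\lesssim n^{\gamma_2-1}$. The risk is thus $O(\mathcal E(m_L)+Ln^{\gamma_2-1}t^{p-1})$, and (6.7) and Proposition 6.4 apply again.

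**Lower bounds.** Let $(\delta,\theta)$ be the pair defining $L=L_1$, $L_2$ or $L_3$, in cases (i), (ii) and (iii) respectively. This suffices for (iii), because $R_n(\epsilon)\ge R_n(0)$.

Fix $\eta>0$. Suppose that, along a subsequence, some admissible weights have maximal risk at most

$$r=\exp\{-\lambda L-(\chi+\eta)L^{1/3}\}=\delta t^{-\theta}e^{-\eta L^{1/3}}.$$

Note that $r\ge\delta$ for large $n$. Write $X_{n-i+1:n}=Q(U_{i:n})$ with uniform order statistics, and put $C_k=c_1+\dots+c_k$.

*Step 1: the bias.* We have $\mathbb ET_c=\int Q\,dJ$, where $J(s)=\sum_ic_i\mathbb P(U_{i:n}\le s)$. Let $\mu$ be the image of the positive measure $p^{-1}s^{-p}dJ(s)$ under $x=\log(1/s)$. Then

$$\mathbb ET_c-\Pi=p\int_0^\infty Q(e^{-x})e^{-px}\,(d\mu(x)-dx).$$

Taking $Q(s)=s^{-\gamma}$ gives $|\widehat\mu(w)-1/w|\lesssim r$ on $[a,b]$. Next, for real $\xi$ and $\vartheta$, the function

$$Q(s)=s^{-\gamma_2}\Big(1+\frac{\min(D,1/2)}{1+\beta+|\xi|}\,s^\beta\cos(\xi\log s+\vartheta)\Big)$$

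is positive and decreasing, and it satisfies (2.1). Subtract the bias at $s^{-\gamma_2}$ and vary $\vartheta$. This gives $|\widehat\mu(w)-1/w|\lesssim r(1+|\xi|)$ at $w=W+i\xi$. Hence $\Delta(\mu)\lesssim r$.

*Step 2: the weight of the extremes.* We show that in all three cases

$$C_k\lesssim\frac r\delta\Big(\frac kn\Big)^{p+\theta},\qquad1\le k\le n.\tag{6.10}$$

Take $Q(s)=s^{-\gamma}$ with $\gamma=\gamma_2$. For $k\le n/2$, let $Y=U_{k:n}^{-\gamma}$, let $y_0$ be its median, and let $\Sigma=\operatorname{sign}(Y-y_0)$.

The density of $U_{k:n}$ is $O(n/\sqrt k)$ by Stirling's formula, and $\mathbb P(U_{k:n}\le2k/n)\ge1/2$. So $Y$ has density $O(\sqrt k(k/n)^\gamma)$ on a set of probability at least $1/2$. It follows that

$$\mathbb E[Y\Sigma]=\mathbb E|Y-y_0|\gtrsim k^{-1/2}(n/k)^\gamma.$$

For $i\le k$, the ratio $U_{i:n}/U_{k:n}\le1$ is independent of $U_{k:n}$, so $\mathbb E[U_{i:n}^{-\gamma}\Sigma]\ge\mathbb E[Y\Sigma]$. For $i>k$, the conditional mean of $U_{i:n}^{-\gamma}$ decreases in $U_{k:n}$, so $\mathbb E[U_{i:n}^{-\gamma}\Sigma]\ge0$. Since $\mathbb E\Sigma=0$,

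$$\mathbb E|T_c-\Pi|\ge\mathbb E[T_c\Sigma]\gtrsim C_k\,k^{-1/2}(n/k)^{\gamma_2}.\tag{6.11}$$

In case (i), this is (6.10) for $k\le n/2$. For larger $k$, use $C_k\le1\le r/\delta$.

In case (ii), (6.11) with $k=1$ gives $C_k\le kc_1\lesssim krn^{-\gamma_2}$, which is (6.10).

In case (iii), put $j=n\epsilon$. Finite risk forces $c_1=\dots=c_j=0$. Replacing the $j$ smallest claims by $X_{n:n}$ then gives

$$2r\ge\sum_{i>j}c_i(u_{i-j}-u_i),\qquad u_i=\mathbb EU_{i:n}^{-\gamma}.$$

We have $u_i\ge(n/i)^\gamma$ and $u_i/u_{i+1}=i/(i-\gamma)$. Hence $u_{i-j}-u_i\ge\gamma(j/i)(n/i)^\gamma$. Therefore $2r\ge\gamma\epsilon C_k(n/k)^{1+\gamma_2}$, which is again (6.10).

*Step 3: conclusion.* We have $J(s)=\mathbb EC_{B_s}$, where $B_s$ is binomial$(n,s)$ and $C_0=0$ for this cumulative sum. In each case $1\le p+\theta\le2$. By (6.10) and Hölder's inequality between the first two moments of $B_s$,

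$$J(s)\lesssim\frac r\delta\,s\,(s+1/n)^{p+\theta-1}.$$

In cases (i) and (iii) we have $t\ge1/n$, while in case (ii) $p+\theta=1$. Since $p\le1$, it follows that

$$\sup_{x\ge L}\mu[x,x+1]\lesssim\sup_{s\le t}s^{-p}J(s)\lesssim\frac r\delta\,t^\theta=e^{-\eta L^{1/3}}\to0.$$

Proposition 6.2 now gives $\Delta(\mu)\ge\exp\{-\lambda L-(\chi+o(1))L^{1/3}\}$. This contradicts $\Delta(\mu)\lesssim r$. As $\eta$ was arbitrary, the theorem is proved. ∎

### 6.2. Proof of Proposition 3.1

For the empirical premium, (6.11) with $k=1$ and $c_1=n^{-p}$ gives the lower bound. For the upper bound, use $\mathbb E|\overline F_n(y)^p-s^p|\le s^{p-1}\min(\sqrt{s/n},2s)$ and sum dyadically.

For (1.1), put $t=k/n$ and $\varrho=k^{-1/2}+t^\beta$. By (6.9) with $g(s)=(s^p-t^p)_+$, the sum in (1.1) estimates $\int_t^1Q\,d\psi$ with mean error $O(t^ak^{-1/2})$. The remaining part of the premium is

$$\int_0^tQ\,d\psi=\frac{Ct^{p-\gamma}}{1-\rho\gamma}+O(t^{a+\beta}).$$

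Uniformly for bounded $x$, we have $\mathbb EU_{k+1:n}^x=t^x(1+O(1/k))$. Hence $\|X_{n-k:n}-Ct^{-\gamma}\|_2\lesssim t^{-\gamma}\varrho$.

By (2.1), $|Q(v)/Q(u)-(u/v)^\gamma|\lesssim v^\beta$ for $u\le v$, with the convention $0/0=1$. The ratios $U_{j:n}/U_{k+1:n}$, $j\le k$, are the order statistics of $k$ independent uniform variables. Hence $\|S_k-1/(1+\gamma)\|_2\lesssim\varrho$.

Finally, $(1-\rho\min(S^{-1}-1,\gamma_2))^{-1}$ is a bounded Lipschitz function of $S\in[0,1]$. The total risk is therefore $O(t^a\varrho)=O(n^{-(a+\beta)/(1+2\beta)})$. ∎
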